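# An Elementary Proof of the Krylov Error Bound for Transfer Functions of Partial Integral Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Talitckii and Peet recently bounded the error of a Krylov approximation to the transfer function of a Partial Integral Equation (PIE). Their theorem assumes a coercive Lyapunov inequality with decay rate $\omega$ and an invertible shift of the operator pencil. For $\operatorname{Re}s>-\omega$, it bounds the normalized error by $K$ times a best polynomial approximation error on a disk. The value $K\le5$ comes from the Crouzeix–Palencia theorem. In this paper, we prove the same theorem, with $K=4$, using only a geometric series and the scalar maximum principle. First, we expand both transfer functions in powers of a contraction and cancel the first $r$ terms. Next, we show that the remaining tail is at most a constant times the error of any polynomial of degree less than $r$. Finally, by completing a square, we lower the constant to $K=2$, and we show that no smaller constant holds for all systems satisfying the assumptions.

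## I. Introduction

Robust control of a Partial Differential Equation (PDE) often begins by replacing its transfer function with a rational one and treating the difference as an uncertainty. This requires a bound on the difference. Talitckii and Peet [1] obtain such a bound by writing the PDE as a PIE and projecting onto an $r$-dimensional Krylov subspace, orthogonally with respect to a Lyapunov operator. Under Assumptions (A1)–(A3) below, their main result [1, Thm. 6] is

$$|\hat G_r(s)-\hat G(s)|\le K M E_r(s),\qquad \operatorname{Re}s>-\omega. \tag{1}$$

Here $M$ is an explicit system constant, $E_r(s)$ is a best polynomial approximation error on a disk, and $K\le 5$.

The proof in [1] encloses the numerical range of an operator in that disk and applies a near-optimality theorem for Krylov approximation of operator functions [2, Thm. 4.10]. That theorem rests on a much deeper fact: the numerical range of every bounded Hilbert space operator is a spectral set up to a universal constant. The constant $1+\sqrt2$ of Crouzeix and Palencia [3] gives $K=2+2\sqrt2$. The recent solution of Crouzeix's conjecture (see, e.g., [4]) improves this to $K=4$. One could also pass to a contraction and invoke von Neumann's inequality [5], which gives $K=2$. Each of these routes leaves the main estimate to a theorem about all analytic functions of an operator.

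We show that no such theorem is needed. After an affine change of variable, the only function involved is $(1-\rho w)^{-1}$ with $|\rho|<1$, and it is evaluated at contractions. Apart from a common factor $|1-\rho|$, the proof then consists of two estimates:

- The Krylov error is at most $2M|\rho|^r/(1-|\rho|)$, by the triangle inequality.
- The polynomial error is at least $|\rho|^r/(1-|\rho|^2)$, by the maximum principle.

The ratio of these quantities is $2(1+|\rho|)M\le4M$, which is (1).

The ingredients have precedents. The contraction estimate occurs inside the proof of [1, Lem. 4], where it serves only to locate the numerical range. The parameter $\rho$ occurs in the scalar calculation of [1, Cor. 7]. Cancellation of the first $r$ terms is the usual polynomial exactness of Krylov methods [6], and in this variable it corresponds to the equivalence of moment matching and Laguerre-based reduction [7]. The closest method is that of Beckermann and Reichel [8], who bound Arnoldi errors by tails of Faber series. The best approximation of a simple pole on a disk is classical [9], [10], and we prove the one inequality about it that we need. Our contribution is to observe that these elementary facts suffice for (1), and to determine the best constant.

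Sec. II states the assumptions. Secs. III and IV contain the complete proof of (1), followed by the finite-frequency and stability corollaries of [1]. Sec. V, which is not needed for (1), treats the optimal constant.

### Notation

Inner products are linear in the second argument. A contraction is a linear operator of norm at most one. As in [1], $\mathbb C_r[z]$ is the space of complex polynomials of degree at most $r-1$, where $r\ge1$. We write $j$ for the imaginary unit.

## II. The PIE Transfer Function and Its Rational Approximation

In this section, we recall the construction of [1]. Consider the system

$$\partial_t(\mathcal T\mathbf x)(t)=\mathcal A\mathbf x(t)+\mathcal Bu(t),\qquad y(t)=\mathcal C\mathbf x(t)+\mathcal Du(t)$$

on a complex Hilbert space $\mathbf Z$. The operators $\mathcal T,\mathcal A:\mathbf Z\to\mathbf Z$ and $\mathcal C:\mathbf Z\to\mathbb C$ are bounded, $\mathcal B\in\mathbf Z$, and $\mathcal D\in\mathbb C$. A PIE is the case where $\mathbf Z=\mathbb C^n\times L_2([a,b],\mathbb C^m)$ and the operators are Partial Integral (PI) operators. We use no property of PI operators other than boundedness.

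The assumptions are those of [1, Thm. 6].

**(A1)** There are $\omega,\eta>0$ and a bounded $\mathcal P=\mathcal P^*\ge\eta I$ with
$$\mathcal T^*\mathcal P\mathcal A+\mathcal A^*\mathcal P\mathcal T\le-2\omega\,\mathcal T^*\mathcal P\mathcal T .$$

**(A2)** For some $\sigma>-\omega$, the operator $\mathcal A-\sigma\mathcal T$ has a bounded inverse. We set
$$\mathcal R:=\mathcal T(\mathcal A-\sigma\mathcal T)^{-1},\qquad \hat{\mathcal C}:=\mathcal C(\mathcal A-\sigma\mathcal T)^{-1}.$$

**(A3)** The vectors $\mathbf q_1,\dots,\mathbf q_r$ lie in $\mathcal K_r:=\operatorname{span}\{\mathcal B,\mathcal R\mathcal B,\dots,\mathcal R^{r-1}\mathcal B\}$ and satisfy $\langle\mathbf q_i,\mathcal P\mathbf q_k\rangle_{\mathbf Z}=\delta_{ik}$. We set
$$\mathbf V:=[\mathbf q_1,\dots,\mathbf q_r]:\mathbb C^r\to\mathbf Z,\qquad H:=\mathbf V^*\mathcal P\mathcal R\mathbf V.$$

The transfer function and its approximation are

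$$\begin{aligned}\hat G(s)&=\mathcal C(s\mathcal T-\mathcal A)^{-1}\mathcal B+\mathcal D,\\ \hat G_r(s)&=\hat{\mathcal C}\mathbf V\big((s-\sigma)H-I\big)^{-1}\mathbf V^*\mathcal P\mathcal B+\mathcal D.\end{aligned}\tag{2}$$

Let $\gamma:=\omega+\sigma>0$, and let $\Theta:=\{z\in\mathbb C: |1+2\gamma z|\le1\}$ be the disk with center $-1/(2\gamma)$ and radius $1/(2\gamma)$. With norms taken in $\mathbf Z$, the quantities in (1) are

$$M:=\sqrt{\frac{\|\mathcal P\|}{\eta}}\,\|\hat{\mathcal C}\|\,\|\mathcal B\|,\qquad E_r(s):=\min_{p\in\mathbb C_r[z]}\max_{z\in\Theta}\Big|\frac1{1-(s-\sigma)z}-p(z)\Big|.$$

Let $\mathbf X$ be the space $\mathbf Z$ with inner product $\langle\mathbf u,\mathbf v\rangle_{\mathbf X}:=\langle\mathbf u,\mathcal P\mathbf v\rangle_{\mathbf Z}$. Since $\eta I\le\mathcal P\le\|\mathcal P\|I$,

$$\|\hat{\mathcal C}\|_{\mathbf X\to\mathbb C}\,\|\mathcal B\|_{\mathbf X}\le M. \tag{3}$$

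Since $\dim\mathcal K_r\le r$, the $\mathbf q_i$ form an $\mathbf X$-orthonormal basis of $\mathcal K_r$. Thus $\mathbf V:\mathbb C^r\to\mathbf X$ is an isometry with adjoint $\mathbf V^*\mathcal P$, and $\Pi:=\mathbf V\mathbf V^*\mathcal P$ is the orthogonal projection of $\mathbf X$ onto $\mathcal K_r$.

## III. Transformation to a Contraction

In this section, we write both transfer functions as geometric series. For $\operatorname{Re}s>-\omega$, define

$$\mathcal W:=I+2\gamma\mathcal R,\qquad \rho:=\frac{s-\sigma}{s+\sigma+2\omega}=\frac{(s+\omega)-\gamma}{(s+\omega)+\gamma}.$$

The point $s+\omega$ is closer to $\gamma$ than to $-\gamma$, so $|\rho|<1$. Since $s-\sigma=2\gamma\rho/(1-\rho)$, we have

$$1-(s-\sigma)z=\frac{1-\rho w}{1-\rho},\qquad\text{where } w=1+2\gamma z. \tag{4}$$

**Lemma 1.** *Suppose (A1)–(A3) hold. Then $\mathcal W$ is a contraction on $\mathbf X$. For $\operatorname{Re}s>-\omega$, the inverses in (2) exist and*

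$$\hat G_r(s)-\hat G(s)=(1-\rho)\sum_{k=r}^\infty\rho^k\,\hat{\mathcal C}\big(\mathcal W^k\mathcal B-(\Pi\mathcal W)^k\mathcal B\big). \tag{5}$$

*Proof.* Write any $\mathbf u\in\mathbf X$ as $\mathbf u=(\mathcal A-\sigma\mathcal T)\mathbf x$. Then $\mathcal W\mathbf u=\mathbf u+2\gamma\mathcal T\mathbf x$, so (A1) gives

$$\|\mathcal W\mathbf u\|_{\mathbf X}^2-\|\mathbf u\|_{\mathbf X}^2=4\gamma\operatorname{Re}\langle\mathcal T\mathbf x,(\mathcal A+\omega\mathcal T)\mathbf x\rangle_{\mathbf X}\le0 .$$

Hence $\mathcal W$ is a contraction, and so is the matrix $W_r:=I+2\gamma H=\mathbf V^*\mathcal P\mathcal W\mathbf V$.

Next, note that $s\mathcal T-\mathcal A=((s-\sigma)\mathcal R-I)(\mathcal A-\sigma\mathcal T)$. Substituting $\mathcal R$ and $H$ for $z$ in (4) and inverting by the geometric series, we obtain

$$\begin{aligned}\hat G(s)&=\mathcal D-(1-\rho)\sum_{k\ge0}\rho^k\hat{\mathcal C}\mathcal W^k\mathcal B,\\ \hat G_r(s)&=\mathcal D-(1-\rho)\sum_{k\ge0}\rho^k\hat{\mathcal C}\mathbf VW_r^k\mathbf V^*\mathcal P\mathcal B .\end{aligned}$$

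Here $\mathbf VW_r^k\mathbf V^*\mathcal P\mathcal B=(\Pi\mathcal W)^k\Pi\mathcal B=(\Pi\mathcal W)^k\mathcal B$.

Finally, $\mathcal W^k\mathcal B\in\mathcal K_r$ for $k<r$. By induction, $(\Pi\mathcal W)^k\mathcal B=\mathcal W^k\mathcal B$ for these $k$, so the first $r$ terms cancel. ∎

## IV. Error Bounds for the Rational Approximation

In this section, we compare the tail in (5) with $E_r(s)$. We first bound $E_r(s)$ from below and then deduce the theorem and its corollaries.

### A. A Lower Bound for Polynomial Approximation

**Lemma 2.** *For $\operatorname{Re}s>-\omega$,*

$$E_r(s)\ge|1-\rho|\,\frac{|\rho|^r}{1-|\rho|^2}.$$

*Proof.* The substitution $w=1+2\gamma z$ maps $\Theta$ onto the closed unit disk and preserves degrees. By (4), it suffices to show that every $p(w)=\sum_{i=0}^{r-1}a_iw^i$ satisfies

$$e:=\max_{|w|\le1}\Big|\frac1{1-\rho w}-p(w)\Big|\ge\frac{|\rho|^r}{1-|\rho|^2}.$$

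The rational function

$$F(w):=\frac{w^r-(w-\rho)\sum_{i=0}^{r-1}a_iw^{r-1-i}}{1-\bar\rho w}$$

has no pole in the closed unit disk. For $|w|=1$, its numerator equals $w^r\big(1-(1-\rho\bar w)p(\bar w)\big)$ and its denominator has modulus $|1-\rho\bar w|$. Hence

$$|F(w)|=\Big|\frac1{1-\rho\bar w}-p(\bar w)\Big|\le e\qquad\text{for }|w|=1 .$$

By the maximum principle, $e\ge|F(\rho)|=|\rho|^r/(1-|\rho|^2)$. ∎

### B. The Error Bound in the Frequency Domain

We now obtain [1, Thm. 6], with a constant that does not depend on $s$, $r$ or the system.

**Theorem 3.** *Suppose (A1)–(A3) hold. Then, for all $s$ with $\operatorname{Re}s>-\omega$,*

$$|\hat G_r(s)-\hat G(s)|\le4M\min_{p\in\mathbb C_r[z]}\max_{z\in\Theta}\Big|\frac1{1-(s-\sigma)z}-p(z)\Big| .$$

*Proof.* Both $\mathcal W$ and $\Pi\mathcal W$ are contractions on $\mathbf X$. Thus (3) and (5) give

$$|\hat G_r(s)-\hat G(s)|\le2M|1-\rho|\,\frac{|\rho|^r}{1-|\rho|}. \tag{6}$$

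By Lem. 2, the right-hand side is at most $2(1+|\rho|)ME_r(s)\le4ME_r(s)$. ∎

The finite-frequency estimate [1, Cor. 7], with $K=2$, follows from (6) alone.

**Corollary 4.** *Suppose (A1)–(A3) hold, and let $\Omega>0$. Then*

$$\sup_{|\nu|\le\Omega}|\hat G_r(j\nu)-\hat G(j\nu)|\le2M\,\frac{2(\omega+\sigma)}{2\omega+\sigma}\,\frac{\delta^r}{1-\delta},\qquad \delta:=\sqrt{\frac{\sigma^2+\Omega^2}{(2\omega+\sigma)^2+\Omega^2}} .$$

*Proof.* For $s=j\nu$ with $|\nu|\le\Omega$, we have

$$|1-\rho|=\frac{2\gamma}{|2\omega+\sigma+j\nu|}\le\frac{2\gamma}{2\omega+\sigma},\qquad |\rho|^2=1-\frac{4\gamma\omega}{(2\omega+\sigma)^2+\nu^2}\le\delta^2<1 .$$

Substituting these bounds into (6) gives the claim. ∎

### C. Stability of the Reduced-Order System

The function $\hat G_r$ is realized by

$$H\dot x=(I+\sigma H)x+\mathbf V^*\mathcal P\mathcal Bu,\qquad y=\hat{\mathcal C}\mathbf Vx+\mathcal Du. \tag{7}$$

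Lem. 1 also yields the stability result [1, Cor. 8].

**Corollary 5.** *Suppose (A1)–(A3) hold and $\mathcal T$ is injective. Then $H$ is invertible and (7) is exponentially stable.*

*Proof.* Suppose $H\alpha=0$, and let $\mathbf u=\mathbf V\alpha$. Then $\langle\mathbf u,\mathcal R\mathbf u\rangle_{\mathbf X}=0$, so

$$\|\mathbf u\|_{\mathbf X}^2\ge\|\mathcal W\mathbf u\|_{\mathbf X}^2=\|\mathbf u\|_{\mathbf X}^2+4\gamma^2\|\mathcal R\mathbf u\|_{\mathbf X}^2 .$$

Thus $\mathcal R\mathbf V\alpha=0$. Since $\mathcal R$ and $\mathbf V$ are injective, $\alpha=0$, and so $H$ is invertible.

The state matrix of (7) is $H^{-1}+\sigma I$. By Lem. 1,

$$sI-(H^{-1}+\sigma I)=H^{-1}\big((s-\sigma)H-I\big)$$

is invertible for $\operatorname{Re}s>-\omega$. Hence every eigenvalue of the state matrix has real part at most $-\omega$. ∎

## V. The Optimal Constant

In this section, we show that the best system-independent constant in (1) is $K=2$. We first sharpen (6) and then give an example.

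### A. Completing the Square

**Theorem 6.** *Suppose (A1)–(A3) hold. Then, for $\operatorname{Re}s>-\omega$,*

$$|\hat G_r(s)-\hat G(s)|\le2M|1-\rho|\,\frac{|\rho|^r}{1-|\rho|^2}\le2ME_r(s).$$

*Proof.* We show that the two tails lie in a common ball of Apollonius. All norms and inner products are in $\mathbf X$. Let $t=|\rho|$ and

$$\mathbf v=\mathcal W^{r-1}\mathcal B=(\Pi\mathcal W)^{r-1}\mathcal B,\qquad \mathbf x_1=(I-\rho\mathcal W)^{-1}\mathbf v,\qquad \mathbf x_2=(I-\rho\Pi\mathcal W)^{-1}\mathbf v .$$

Then (5) reads

$$\hat G_r(s)-\hat G(s)=(1-\rho)\rho^{r-1}\hat{\mathcal C}(\mathbf x_1-\mathbf x_2).$$

Since $\mathcal W$ and $\Pi\mathcal W$ are contractions, $\|\mathbf x_i-\mathbf v\|\le t\|\mathbf x_i\|$ for $i=1,2$. Therefore

$$\|(1-t^2)\mathbf x_i-\mathbf v\|^2-t^2\|\mathbf v\|^2=(1-t^2)\big(\|\mathbf x_i-\mathbf v\|^2-t^2\|\mathbf x_i\|^2\big)\le0 .$$

By the triangle inequality, $(1-t^2)\|\mathbf x_1-\mathbf x_2\|\le2t\|\mathbf v\|\le2t\|\mathcal B\|$. Together with (3), this gives the first inequality. The second is Lem. 2. ∎

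### B. An Example Showing Sharpness

**Proposition 7.** *Fix $r\ge1$. If (1) holds with one constant $K$ for all systems satisfying (A1)–(A3), then $K\ge2$.*

*Proof.* We use matrices, which are PI operators with no distributed component. For $\varepsilon>0$, take $\mathbf Z=\mathbb C^{r+1}$, $\mathcal A=-I$, $\mathcal D=0$ and

$$\mathcal T=\operatorname{diag}\big(0,\tfrac1r,\tfrac2r,\dots,1\big),\qquad \mathcal B=(1,\varepsilon,\dots,\varepsilon)^{\mathsf T},\qquad \mathcal C=(1,0,\dots,0).$$

Since $\mathcal T^2\le\mathcal T$, Assumptions (A1) and (A2) hold with $\mathcal P=I$, $\omega=\eta=1$ and $\sigma=0$. We have $\mathcal R=-\mathcal T$, $M=\sqrt{1+r\varepsilon^2}$ and $\hat G\equiv1$.

A nonzero $p\in\mathbb C_r[z]$ cannot vanish at all $r$ positive eigenvalues of $\mathcal T$. Hence $\langle p(\mathcal T)\mathcal B,\mathcal Tp(\mathcal T)\mathcal B\rangle>0$. It follows that $\dim\mathcal K_r=r$, so any orthonormal basis of $\mathcal K_r$ satisfies (A3). It also follows that $H$ is negative definite, so $\hat G_r(s)\to0$ as $s\to+\infty$.

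For real $s>0$ and $z\in\Theta$, we have $\operatorname{Re}(sz)\le0$, and thus

$$\Big|\frac1{1-sz}-\frac12\Big|=\frac12\Big|\frac{1+sz}{1-sz}\Big|\le\frac12 .$$

Hence $E_r(s)\le\frac12$. Letting $s\to+\infty$ in (1) gives $2\le K\sqrt{1+r\varepsilon^2}$. Letting $\varepsilon\to0$ gives $K\ge2$. ∎

## VI. Conclusion

We proved the main error bound of [1] under its original assumptions, without numerical ranges or spectral-set theorems. The Lyapunov inequality supplies a contraction, the Krylov projection preserves $r$ terms of its geometric series, and the maximum principle compares the tail with the best polynomial error. This gives $K=4$, and one further identity gives the optimal universal constant $K=2$. The auxiliary numerical-range estimates for general operators [1, Thms. 2 and 3] are neither used nor reproved here.
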